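\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\med}{median}

\begin{document}

\title{\bf Estimating Generalized Additive Conditional Quantiles when the Link and the Components are Only Continuous}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider conditional quantile functions $q(x)=G(q_1(x_1)+\dots+q_d(x_d))$ in which the link and the components are arbitrary unknown continuous functions. Smoothness of order $p$ is imposed on $q$ alone. For every $p>0$ and $d\ge2$, this class has metric entropy of exact order $\epsilon^{-1/p}$, like the $p$-smooth functions of one variable. Its minimax mean integrated squared error is therefore of order $n^{-2p/(2p+1)}$, with no logarithmic factor and no monotonicity or identification condition. The rate is attained for absolutely regular processes under a mixing condition that involves neither $p$ nor $d$. The same exponent holds for multiplicative and nested models. It fails if the components may jump, if two such functions are added or multiplied, or if the loss is pointwise.
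\end{abstract}

\section{Introduction}

Let $Y$ be a scalar response and let $X$ be a vector of covariates in $[0,1]^d$, $d\ge2$. For a fixed level $0<\alpha<1$, we wish to estimate the conditional $\alpha$-quantile $q(x)$ of $Y$ given $X=x$. The associated check function is $\rho_\alpha(y)=|y|+(2\alpha-1)y$. The data $Z_i=(X_i,Y_i)$, $1\le i\le n$, come from a strictly stationary and absolutely regular process. If $q$ is only known to have smoothness $p$, the minimax mean integrated squared error is at least of order $n^{-2p/(2p+d)}$ (Stone, 1982).

Additivity restores the univariate rate; see Stone (1985) and, for quantiles, De Gooijer and Zerom (2003) and Horowitz and Lee (2005). Following Horowitz (2001), Cheng and De Gooijer (2023) study the larger model
\begin{equation}\label{model}
q(x)=G\Big(\sum_{u=1}^d q_u(x_u)\Big)
\end{equation}
with an unknown link $G$. They obtain pointwise and uniform results for the components and the link. Their higher-order smoothness assumption is placed on $q$ itself. This is natural, because the distribution of the data determines $q$ but need not determine $G$ and the $q_u$. However, they need more than $3d/2$ derivatives, certain averaged derivatives that do not vanish, and a mixing exponent of at least $\max(d,11)$.

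Horowitz and Mammen (2007) attain the univariate $L_2$ rate in \eqref{model}, for quantiles as well as means, with smoothness unrelated to $d$. They assume that $G$ and every $q_u$ have $p\ge2$ derivatives. Other work on composite models also places the smoothness on the hidden functions; see Juditsky et al.\ (2009), Baraud and Birg\'e (2014), Schmidt-Hieber (2020), Shen et al.\ (2021), and Nagler and Langer (2026).

Is it then the form \eqref{model} that removes the curse of dimensionality, or the regularity assumed of its hidden functions? The two are very different. Every continuous function is a sum of $2d+1$ functions of the form \eqref{model} with continuous $G$ and $q_u$ (Kolmogorov, 1957). A single term suffices if continuity is dropped (see Schmidt-Hieber, 2021). A single continuous term is called a nomographic function. These functions were studied by Arnold (1957) and are nowhere dense (Buck, 1982), but that fact gives no rate.

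In this paper we show that the form is enough. For every $p>0$, the $p$-smooth functions that admit some continuous representation \eqref{model} have the entropy and the minimax rate of univariate functions (Theorems \ref{T1} and \ref{T3}). To our knowledge, this was previously available only under regularity conditions on the hidden functions.

The main idea is that varying $x_2,\dots,x_d$ translates the argument of $G$. Thus $t\mapsto G(q_1(t)+s)$ is smooth for a whole interval of shifts $s$. On a short $t$-interval these functions are nearly polynomials, so the translates of $G$ nearly lie in a finite-dimensional space. This is an approximate form of the classical Levi-Civita functional equation, and it forces $G$ to be smooth in the interior of its domain. The smoothness is not uniform, since the domain can be arbitrarily long and $G$ can be singular at its ends. Two rank arguments show that the troublesome places are few. Once the link is known, each component describes a smooth motion along a known curve, and such motions have the entropy of real-valued functions.

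Section \ref{sec:meth} defines the classes and the estimator. Section \ref{sec:link} treats the regularity of the link, and Section \ref{sec:ent} the entropy. Section \ref{sec:conv} gives upper and lower bounds on the risk, and Section \ref{sec:concl} concludes. All proofs are in three appendices.

We write $\beta_l$ for the coefficient of absolute regularity. It is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge l}$ and the product of their laws. For an interval $I$, $|I|$ is its length and $\theta I$ is the concentric interval of length $\theta|I|$. Intervals are non-overlapping if their interiors are disjoint. The forward difference with step $y$ is $\Delta_y$, and $\|\cdot\|$ denotes the supremum norm when applied to functions. Constants $C,c>0$ may depend on fixed parameters such as $p$, $d$ and $L$ below. They never depend on $q$, its representation, the accuracy $\epsilon$, or $n$.

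\section{Methodology}\label{sec:meth}

\subsection{Preamble}

Fix $p>0$ and $L\ge1$, and put $r=\lceil p\rceil$. Let $\cH_d(L)$ be the H\"older ball on $[0,1]^d$. Its members have partial derivatives of orders $0,\dots,r-1$ bounded by $L$, and those of order $r-1$ are H\"older continuous with exponent $p-r+1$ and constant $L$. Define
\[
\cQ=\{q\in\cH_d(L):\ \text{\eqref{model} holds for some continuous }G,q_1,\dots,q_d\}.
\]
For example, if $M>p$ is an even integer, a multiple of the constant-elasticity function $(\sum_ux_u^M)^{p/M}$ belongs to $\cQ$. Its link $z^{p/M}$ has an arbitrarily small H\"older exponent.

We also consider nested models. Take a binary tree whose leaves are the $d$ coordinates, each used once. A leaf computes a continuous function of its coordinate. An inner vertex $v$ with children $v_1,v_2$ computes
\[
g_v=G_v(g_{v_1}+g_{v_2})\qquad\text{or}\qquad g_v=G_v(g_{v_1}g_{v_2}),
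\]
with $G_v$ continuous. Let $\cQ^*$ be the set of all $q\in\cH_d(L)$ computed at the root of some such tree. It contains $\cQ$ and the multiplicative models $G(\prod_uq_u(x_u))$, whose factors may change sign. It also covers the network models of Horowitz and Mammen (2007) in which no covariate is repeated. Identification of tree models with smooth vertices was studied by Fiedler and Schuppert (2008).

Representation \eqref{model} will be normalized as follows. Shift and renumber the components so that $q_u$ has range $[0,R_u]$, with $R_1\ge\dots\ge R_d$. If $R_2=0$, then $q$ is univariate. Otherwise rescale so that $R_2+\dots+R_d=1$, and put $\varphi=q_1$ and $R=R_1+1$. Then the following holds.
\begin{itemize}
\item[(S)] $R\ge1+1/d$, the map $\varphi$ is continuous from $[0,1]$ onto $[0,R-1]$, and $G$ is continuous on $[0,R]$. For every $s\in[0,1]$, the function $t\mapsto G(\varphi(t)+s)$ belongs to $\cH_1(L)$.
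\end{itemize}
In particular $|G|\le L$. There is no upper bound on $R$.

\subsection{Estimating the conditional quantile function}

Let $\cF$ be a smallest subset of $\cQ$ (or of $\cQ^*$) that approximates every member of the class uniformly to within $\epsilon_n=n^{-p/(2p+1)}$. Let $K$ be the least odd integer with $K\ge32\log(n|\cF|)$, and put $\tau=\lfloor n/(2K)\rfloor$. For $f,f'\in\cF$ and $1\le b\le K$, define
\[
D_b(f,f')=\frac1\tau\sum_{i=2(b-1)\tau+1}^{(2b-1)\tau}\big\{\rho_\alpha(Y_i-f(X_i))-\rho_\alpha(Y_i-f'(X_i))\big\}.
\]
The estimator is
\begin{equation}\label{est}
\widehat q_n\in\arg\min_{f\in\cF}\ \max_{f'\in\cF}\ \med_{1\le b\le K}D_b(f,f').
\end{equation}
If $\tau=0$, any member of $\cF$ is taken. This is the minimax median-of-means rule of Lecu\'e and Lerasle (2020), applied to separated blocks. It does not estimate the hidden functions. The main work is to bound the size of $\cF$.

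\section{Regularity of the unknown link function}\label{sec:link}

Assume (S) and put $\mu=1/(2d)$. Define $a:[0,R]\to[0,R-1]$ by $a(z)=z/2$ on $[0,\mu]$, by $a(z)=R-1-(R-z)/2$ on $[R-\mu,R]$, and by linear interpolation in between. This is an increasing bijection with slope at least $\mu$, and
\begin{equation}\label{margin}
\varrho(z)/2\le z-a(z)\le1-\varrho(z)/2,\qquad \varrho(z)=\min(z,R-z,\mu).
\end{equation}
Let $\lambda(A)$ be the Lebesgue measure of $\{t:\varphi(t)\in a(A)\}$. Then $\lambda$ is a probability measure on $[0,R]$. Let $E_J(g;I)$ be the error of best uniform approximation of $g$ on $I$ by polynomials of degree less than $J$, and write $E_J(I)=E_J(G;I)$.

\begin{lemma}\label{L1}
Assume (S). Let $J\ge1$ be an integer and let $0<p'<J$, $p'\ne p$. Let $I\subset B$ be intervals with $|B|\le2$ and $2B\subset[0,R]$. Then, with $\eta=|I|/|B|$,
\[
E_J(I)\le C\eta^{\min(p,p')}\lambda(2B)^p+C\eta^{p'}E_J(2B).
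\]
\end{lemma}

\begin{remark}
Taking $p'>p$ gives $|\Delta_y^JG|=O(y^p)$ on compact subsets of $(0,R)$. So, as soon as two components are nonconstant, the link is locally in the H\"older--Zygmund class of order $p$. The constant-elasticity example shows that this can fail at the endpoints.
\end{remark}

Call a non-negative sequence $(x_k)$ \emph{sparse} if $\#\{k:x_k>\sigma\}\le C\sigma^{-1/p}$ for all $\sigma>0$. The next lemma controls the long middle part of $[0,R]$ and the infinitely many scales at its ends.

\begin{lemma}\label{L2}
Assume (S).
\begin{itemize}
\item[i)] There is an integer $J>p+\frac12$, depending only on $p$, such that the sequence $E_J([j-1,j+3])$, $1\le j\le R-3$, is sparse.
\item[ii)] The following sequence, indexed by $k\ge1$, is sparse:
\[
w_k=\sup\big\{|G(z)-G(z')|:\ z,z'\in[2^{-k-2},R-2^{-k-2}],\ |z-z'|\le2^{-k}\big\}.
\]
\end{itemize}
\end{lemma}

\section{Metric entropy of the model}\label{sec:ent}

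Let $H(\epsilon,\mathcal G)$ be the logarithm of the size of a smallest $\epsilon$-net of a class $\mathcal G$ in the supremum norm.

\begin{theorem}\label{T1}
For every $p>0$ and $d\ge2$, and all sufficiently small $\epsilon$,
\[
c\,\epsilon^{-1/p}\le H(\epsilon,\cQ)\le C\epsilon^{-1/p}.
\]
\end{theorem}

\begin{theorem}\label{T2}
For every $\delta>0$ and $0<\epsilon\le1$, we have $H(\epsilon,\cQ^*)\le C_\delta\,\epsilon^{-1/p-\delta}$.
\end{theorem}

\begin{remark}
The entropy of the whole ball $\cH_d(L)$ is of order $\epsilon^{-d/p}$ (Kolmogorov and Tikhomirov, 1959). The proof of Theorem \ref{T1} uses smoothness only in each variable separately.
\end{remark}

\section{Convergence of the estimator}\label{sec:conv}

Let $P_X$ be the law of $X$, and let $\|\cdot\|_2$ be the norm of $L_2(P_X)$. We require the following for some constants $C_0$ and $l_0$.
\begin{itemize}
\item[(B1)] The process is strictly stationary and $\sum_{l\ge1}l\beta_l\le C_0$.
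\item[(B2)] For $l\ge l_0$, the law of $(X_1,X_{1+l})$ is at most $C_0\,P_X\otimes P_X$.
\item[(B3)] $\mathbb P(Y\le q(X)\mid X)=\alpha$. The conditional density of $Y-q(X)$ given $X$ is at most $C_0$ everywhere, and at least $1/C_0$ on $[-1/C_0,1/C_0]$.
\end{itemize}

\begin{theorem}\label{T3}
Uniformly over all processes that satisfy (B1)--(B3) with $q\in\cQ$, the estimator \eqref{est} satisfies
\[
\mathbb E\|\widehat q_n-q\|_2^2\le Cn^{-2p/(2p+1)}.
\]
With $\cQ^*$ in place of $\cQ$, the risk is at most $C_\delta n^{-2p/(2p+1)+\delta}$ for every $\delta>0$.
\end{theorem}

\begin{remark}
For independent observations, (B1) and (B2) hold whatever $P_X$ is. The lag $l_0$ allows neighbouring covariate vectors to share coordinates, as in an autoregression.
\end{remark}

The last theorem shows that the rate is optimal, and that several small changes to the problem destroy it.

\begin{theorem}\label{T4}
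Let the observations be independent, with $X$ uniform. Let $Y-q(X)$ be independent of $X$ and normal, with variance one and $\alpha$-quantile zero. In each case below, $q$ is restricted to $\cH_d(L)$.
\begin{itemize}
\item[i)] Over $\cQ$, the minimax mean integrated squared error is at least $cn^{-2p/(2p+1)}$.
\item[ii)] It is at least $cn^{-2p/(2p+d)}$ if the components in \eqref{model} may have finitely many jumps.
\item[iii)] It is at least $cn^{-2p/(2p+d)}$ over products of two nomographic functions, and at least $cn^{-2p/(2p+2)}$ over sums of two.
\item[iv)] At any fixed point, the minimax mean squared error over $\cQ$ is at least $cn^{-2p/(2p+d)}$.
\end{itemize}
\end{theorem}

\begin{remark}
By iv), pointwise estimation of $q$ at the univariate rate requires further conditions, such as non-degeneracy of derivatives. Juditsky et al.\ (2009) found a smaller gap between integrated and uniform losses when the hidden functions are smooth.
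\end{remark}

\section{Concluding Remarks}\label{sec:concl}

Under integrated loss, Stone's dimensionality reduction principle holds exactly for model \eqref{model}, with continuity as the only condition on the link and the components. The result concerns statistical accuracy. The estimator searches a finite net and uses $p$ and $L$, and we make no claim about its running time or about the growth of the constants with $d$. For nested and sign-changing multiplicative models we have found the exponent, but we have not determined whether $\delta$ can be taken to be zero.

\appendix

\section{Preliminary Lemmas}

We use throughout that a member of $\cH_1(L)$ is within $L|I|^p$ of its Taylor polynomial of degree $r-1$ on any interval $I$. We also use two classical facts; see DeVore and Lorentz (1993). Markov's inequality states that $\sup_I|P'|\le2r^2|I|^{-1}\sup_I|P|$ for polynomials $P$ of degree less than $r$. Whitney's theorem states that $E_J(g;I)\le C_J\sup|\Delta_y^Jg(z)|$ for continuous $g$, the supremum being over $[z,z+Jy]\subset I$.

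Let $\varphi$ be continuous. A \emph{crossing} of an interval $U$ is a closed interval whose endpoints $\varphi$ maps to the two endpoints of $U$, and whose interior it maps into the interior of $U$. If $U\subset\varphi(T)$ for an interval $T$, then $T$ contains a crossing of $U$. Crossings of non-overlapping intervals do not overlap. For $0<y\le|U|$, the interval $U$ contains at least $|U|/(2y)$ non-overlapping intervals of length $y$. Hence, if $T$ is a crossing of $U$,
\begin{equation}\label{cross}
\text{some $U'\subset U$ of length $y$ has a crossing $T'\subset T$ with }|T'|\le2y|T|/|U|.
\end{equation}

The sum of two sparse sequences is sparse. If $(x_k)$ is sparse and $0<\theta<1$, then $\sup_j\theta^{|k-j|}x_j$ is sparse. Indeed, it exceeds $\sigma$ for at most $\sum_{i\in\mathbb Z}C(\sigma\theta^{-|i|})^{-1/p}$ indices. If intervals $I_k$ have bounded overlap, then $\lambda(I_k)^p$ is sparse. Summing over dyadic levels shows that a sparse sequence satisfies
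\begin{equation}\label{sparse}
\sum_{x_k>\epsilon}(x_k/\epsilon)^{1/p'}\le C\epsilon^{-1/p}\quad\text{if }p'>p,\qquad
\sum_{x_k\le\epsilon}x_k\le C\epsilon^{1-1/p}\quad\text{if }p>1.
\end{equation}

The first lemma is a counting device in the spirit of Yomdin (1983).

\begin{lemma}\label{A1}
Let $\Phi$ map an interval into a normed space and be uniformly within $\eta$ of a polynomial $P$ of degree less than $r$. Fix a ball of radius $M\eta$, $M\ge1$. Then at most $CM$ non-overlapping closed subintervals have an image under $\Phi$ that meets this ball and has diameter at least $4\eta$.
\end{lemma}

\begin{proof}
We may take the ball to be centred at $0$. The values of $P$ span a space of dimension at most $r$. By Auerbach's lemma, that space has at most $r$ functionals $e_i$ of norm one with $\|v\|\le\sum_i|e_i(v)|$. Each $e_i\circ P$ has at most $r$ monotone pieces. So the length that $P$ travels inside the ball of radius $(M+2)\eta$ is at most $2r^2(M+2)\eta$. On each of the subintervals, $P$ visits the ball of radius $(M+1)\eta$ and has an image of diameter at least $2\eta$. It therefore travels at least $\eta$ inside the larger ball.
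\end{proof}

The next two proofs use successive refinement, as in Kolmogorov and Tikhomirov (1959). Given $J$, $p'$, $\epsilon$ and an integer $N\ge1$, let $\mathcal Z(N)$ consist of the continuous $g$ on $[0,1]$ such that
\[
|g|\le\epsilon N^{p'},\qquad E_J(g;I)\le\epsilon(1+N|I|)^{p'}\quad\text{for all intervals }I.
\]

\begin{lemma}\label{A2}
$\mathcal Z(N)$ can be split into $e^{CN}$ sets of diameter at most $C\epsilon$.
\end{lemma}

\begin{proof}
For $1\le2^j\le N$, put $\eta_j=\epsilon(N2^{-j})^{p'}$. At level $j$, list the values of $g$ at $J$ equally spaced points of each dyadic interval of length $2^{-j}$, rounded to multiples of $\eta_j$. By polynomial interpolation, two functions with the same list differ by at most $C\eta_j$. There are at most $C$ lists at level $0$. Each list at level $j$ is compatible with at most $\exp(C2^j)$ lists at level $j+1$. At the last level $\eta_j\le C\epsilon$.
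\end{proof}

\begin{lemma}\label{A3}
Let $\gamma$ be a continuous map from a compact interval $D$ into the bounded functions on some set, and let $0<\epsilon\le L$. Consider all paths $\gamma\circ\psi$ such that $\psi$ is continuous from $[0,1]$ onto $D$ and each coordinate of $\gamma\circ\psi$ is within $\epsilon$ of a member of $\cH_1(L)$. These paths can be split into $\exp(C\epsilon^{-1/p})$ sets of diameter at most $C\epsilon$. The constant does not depend on $\gamma$ or $D$.
\end{lemma}

\begin{proof}
Let $\epsilon\le\eta\le L$ and $N=\lceil(L/\eta)^{1/p}\rceil$. On any interval of length $1/N$, each path is within $2\eta$ of a polynomial of degree less than $r$. Cut $D$ into consecutive \emph{pieces} whose images under $\gamma$ have diameter $8\eta$, the last possibly less. Each $\psi$ crosses all pieces, and $\|\gamma\|\le2L$. By Lemma \ref{A1} there are at most $CNL/\eta\le e^{CN}$ pieces.

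The \emph{itinerary} of $\psi$ is the list of the pieces containing $\psi(t_i)$, where $t_i=i/(rN)$ and $0\le i\le rN$. By polynomial interpolation, two paths with the same itinerary differ by at most $C_1\eta$, where we may take $C_1\ge4$.

Take a family of paths of diameter at most $2C_1\eta$. Consider its members that are in a given piece $U$ at time $t_i$. Among the pieces they occupy at time $t_{i+1}$, let $U'$ be the rightmost, and choose a member that ends in $U'$. During $[t_i,t_{i+1}]$ this one member crosses every piece strictly between $U$ and $U'$. The images of all the pieces occupied at time $t_{i+1}$ meet one ball of radius $2C_1\eta$. By Lemma \ref{A1}, at most $C$ of these pieces lie to the right of $U$. The same holds on the left. So the family has at most $e^{CN}$ itineraries, and it splits into that many sets of diameter at most $C_1\eta$.

Apply this with $\eta=2^j\epsilon$, starting from the largest such value not exceeding $L$ and ending with $\eta=\epsilon$. The corresponding values of $N$ sum to at most $C\epsilon^{-1/p}$.
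\end{proof}

\section{Proofs of the Lemmas on the Link}

\subsection*{Proof of Lemma \ref{L1}}

Let $z_0$ be the centre of $I$, so that $\varrho(z_0)\ge\mu|B|/2$. Let $I_0\subset2B$ be the interval with centre $z_0$ and length $\mu|B|/10\le\varrho(z_0)/5$. The claim is trivial if $|I|>|I_0|$. Put $U=a(I_0)$ and $\ell=\lambda(2B)$. Then $|U|\ge\mu|I_0|$, and $U$ has a crossing of length at most $\ell$. By \eqref{margin},
\begin{equation}\label{shift}
z-u\in[0,1]\qquad\text{for all }z\in I_0,\ u\in U.
\end{equation}

Let $I'=\xi I_0$ with $0<\xi\le1$, and put $h=\mu|I'|/(8J+8)$. By \eqref{cross}, some subinterval of $U$ of length $h$ has a crossing $T$ with $|T|\le\xi\ell$. Consider any function
\[
V(z)=\int G(z+y')\,\omega(dy'),
\]
where $\omega$ is a signed measure on $[-(J+1)h,(J+1)h]$ of total variation at most $C$. We claim that, for $z\in\frac12I'$ and $0<y\le h$,
\begin{equation}\label{bern}
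|\Delta_yV(z)|\le C\,\frac yh\sup_{|z'-z|\le h}|V(z')|+C(\xi\ell)^p.
\end{equation}
A second use of \eqref{cross} gives $t_0,t_1\in T$ with $\varphi(t_1)-\varphi(t_0)=y$ and $|t_1-t_0|\le2y|T|/h$. By \eqref{shift} and (S), the function $\Phi(t)=V(z+\varphi(t)-\varphi(t_0))$ belongs to $\cH_1(CL)$. On $T$ it is within $C(\xi\ell)^p$ of a polynomial of degree less than $r$, and it is bounded by the supremum in \eqref{bern}. Since $\Delta_yV(z)=\Phi(t_1)-\Phi(t_0)$, Markov's inequality gives \eqref{bern}.

Let $\bar G$ be the convolution of $G$, at bandwidth $h$, with a fixed smooth kernel supported in $[-1,1]$ that reproduces polynomials of degree less than $J$. On $\frac12I'$,
\[
|G-\bar G|\le CE_J(I'),\qquad|\bar G^{(J)}|\le Ch^{-J}E_J(I').
\]
Apply \eqref{bern} successively to $V=\Delta_y^j(G-\bar G)$ for $j=J-1,\dots,0$, and add the bound for $\Delta_y^J\bar G$. For $|z-z_0|\le h$ and $y\le h$ this gives
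\[
|\Delta_y^JG(z)|\le C(y/h)^JE_J(I')+C(\xi\ell)^p.
\]
By Whitney's theorem, for all $\theta\le\mu/(8J+8)$,
\[
E_J(\theta\xi I_0)\le C\theta^JE_J(\xi I_0)+C(\xi\ell)^p.
\]
We now iterate, as in Campanato (1964). Fix $\theta$ so small that $C\theta^J\le\theta^{p'}$. Since $p'\ne p$, induction gives
\[
E_J(\theta^iI_0)\le\theta^{ip'}E_J(I_0)+C\ell^p\theta^{i\min(p,p')}.
\]
Take the largest $i$ with $I\subset\theta^iI_0$. \qed

\subsection*{Proof of Lemma \ref{L2}}

\emph{i)} Put $\kappa=1/(2p)$. Choose an integer $\nu$ with $(1+\kappa)^\nu\ge2$, and let $J=2r\nu$. Let $h\le1/J$ be the reciprocal of an integer, to be fixed below. We first show that
\[
u_i=|\Delta_h^JG(ih)|,\qquad i\ge0,\quad(i+J)h\le R-1,
\]
is sparse. Let $T_i$ be a crossing of $[ih,(i+J)h]$, so that $\sum_i|T_i|\le J$. Fix $\sigma>0$ and a small constant $c$. At most $C\sigma^{-1/p}$ indices have $|T_i|>c\sigma^{1/p}$. Take any other index $i$ with $u_i>\sigma$, and put
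\[
m_j=|\Delta_h^{J-j}G(ih)|/\sigma,\qquad0\le j\le J.
\]
Thus $m_0>1$. We claim that
\begin{equation}\label{slow}
m_{j+1}<16r^2m_j^{1+\kappa}\qquad\text{for some }j<J.
\end{equation}

Suppose not. Then $(m_j)$ is increasing and $m_{j+\nu}\ge16r^2m_j^2$. Consider the matrix
\[
M_{kl}=\Delta_h^{(r-k)\nu}\Delta_h^{(r-l)\nu}G(ih),\qquad0\le k,l\le r,
\]
for which $|M_{kl}|=\sigma m_{(k+l)\nu}$. Divide its $(k,l)$ entry by $|M_{kk}M_{ll}|^{1/2}$, which is at least $\sigma$. The diagonal entries become $\pm1$, and the others are at most $1/(4r)$ in absolute value.

On the other hand, $M$ is obtained by differencing the rows and columns of the matrix $G((i+b)h+b'h)$, $0\le b,b'\le r\nu$. Here $(i+b)h=\varphi(t_b)$ with $t_b\in T_i$. By (S), each column is within $Lc^p\sigma$ of a polynomial in $t_b$ of degree less than $r$. So $M$ is entrywise within $2^JLc^p\sigma$ of a matrix of rank at most $r$. For small $c$, that matrix is strictly diagonally dominant after the same division, and hence has rank $r+1$. This contradiction proves \eqref{slow}.

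Let $j$ be the first index satisfying \eqref{slow}. Then $2^b\le m_j<2^{b+1}$ for some integer $b\ge0$. We count the indices $i$ that give the same pair $(j,b)$. The function $\Phi=(\Delta_h^{J-j-1}G)\circ\varphi$ belongs to $\cH_1(2^JL)$. Along a crossing of $[ih,(i+1)h]$ it changes by at least $2^b\sigma$. At one end of that crossing, its absolute value is at most $C2^{b(1+\kappa)}\sigma$. Cut $[0,1]$ into $C(2^b\sigma)^{-1/p}$ cells, on each of which $\Phi$ is within $2^b\sigma/4$ of a polynomial. Each cell boundary is interior to at most one of the crossings. So Lemma \ref{A1} bounds the number of these indices by $C2^{b\kappa}(2^b\sigma)^{-1/p}$. Summing over $j$ and $b$ shows that $(u_i)$ is sparse.

Now put $W_j=[j,j+2]$ and $e_j=E_J(W_j)$ for $0\le j\le R-2$. Let $1\le j\le R-3$. Consecutive windows overlap in a unit interval, so
\begin{equation}\label{glue}
E_J(2W_j)\le C\max(e_{j-1},e_j,e_{j+1}).
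\end{equation}
Let $P$ interpolate $G$ at the first $J$ points of $h\mathbb Z\cap W_j$. At every point of $h\mathbb Z\cap W_j$, we have $|G-P|\le C_h\max u_i$, where the maximum is over $[ih,(i+J)h]\subset W_j$. Let $I\subset W_j$ be spanned by $J$ consecutive lattice points. Polynomial interpolation gives $|G-P|\le C_h\max u_i+CE_J(I)$ on $I$, and the second constant does not depend on $h$. By Lemma \ref{L1} with $p'=p+\frac12$,
\[
E_J(I)\le C\lambda(2W_j)^p+Ch^{p'}E_J(2W_j).
\]
For a small enough constant $h$, we conclude from \eqref{glue} that
\[
e_j\le x_j+\tfrac14\max_{|i-j|\le1}e_i
\]
with $(x_j)$ sparse. For the two extreme indices this holds with $x_j=L$. Iterating gives $e_j\le2\max_i2^{-|i-j|}x_i$. Hence $(e_j)$ is sparse, and \eqref{glue} proves i).

\medskip
\emph{ii)} Put $\zeta=\min(p,1)/2$ and $B_k=[2^{-k-1},2^{-k}]$ for $k\ge1$. Write $\osc(I)$ for the oscillation of $G$ on $I$, and define
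\[
v_k=\max\{\osc(2B_k),\lambda(2B_k)^p\},\qquad v_k^*=\max_j2^{-\zeta|k-j|/2}v_j.
\]
Lemma \ref{L1} with $J=1$ and $p'=\zeta$ gives
\begin{equation}\label{holder}
\begin{aligned}
\osc(I)&\le C(2^j|I|)^\zeta v_j&&\text{for }I\subset B_j,\\
\osc(I)&\le C|I|^\zeta&&\text{for }I\subset[\tfrac12,R-\tfrac12].
\end{aligned}
\end{equation}
Let $i\le k$. An interval $I\subset[2^{-i-3},\frac12]$ with $|I|\le2^{-k}$ overlaps at most five of the $B_j$, all with $j\le i+2$. Therefore
\begin{equation}\label{decay}
\osc(I)\le C2^{-\zeta(k-i)/2}v_k^*.
\end{equation}
Condition (S) is invariant under the reflection $z\mapsto R-z$. By \eqref{holder} and \eqref{decay}, it thus suffices to prove that $(v_k^*)$ is sparse.

Call $k$ a \emph{peak} if $v_k=v_k^*$. The maximum that defines $v_k^*$ is attained at a peak, and $\lambda(2B_k)^p$ is sparse. So it suffices to show that at most $C\sigma^{-1/p}$ peaks satisfy $v_k=\osc(2B_k)\in(\sigma,2\sigma]$. We may ignore a bounded number of small indices.

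For such a peak, put $a_k=2^{-k-3}$ and choose $t_k$ with $\varphi(t_k)=a_k$. Choose $s_k,s_k'$ so that $a_k+s_k$ and $a_k+s_k'$ realize the oscillation on $2B_k$. Then $s_k,s_k'\in[a_k,9a_k]$. For two such peaks $j,k$, let
\[
M_{jk}=\sigma^{-1}\{G(a_j+s_k)-G(a_j+s_k')\}.
\]
We have $|M_{kk}|>1$. By \eqref{decay} with $i=\min(j,k)$, all entries are bounded by $C$, and $|M_{jk}|\le C2^{-\zeta(k-j)/2}$ when $j<k$.

Take $r+1$ of these peaks, with indices at least $D$ apart. If $D$ is a large enough integer constant, their matrix is nearly triangular and $|\det M|\ge\frac12$. Suppose that their times $t_j$ lie in one interval of length $c\sigma^{1/p}$. Then each column is within $2Lc^p$ of a polynomial in $t_j$ of degree less than $r$. So $M$ is that close to a singular matrix, which is impossible for small $c$. Hence any interval of length $c\sigma^{1/p}$ contains $t_k$ for at most $rD$ of the peaks. This proves the bound. \qed

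\section{Proofs of Theorems}

\subsection*{Proof of Theorem \ref{T1}}

The class $\cQ$ contains $\cH_1(L)$, so the lower bound is that of Kolmogorov and Tikhomirov (1959).

For the upper bound, let $\epsilon=m^{-p}$ with $m$ an integer. We attach to each $q$ a \emph{code} with at most $e^{Cm}$ possible values, such that functions with the same code differ by at most $C\epsilon$. To \emph{record} a function means to add enough to the code to determine it within $C\epsilon$. Fix a normalized representation of each $q$. The code begins with the ordering of the $R_u$ and the list of constant components, which we drop.

Take $J$ from Lemma \ref{L2} and $p'=p+\frac12$. Since $\cH_1(L)\subset\mathcal Z(\lceil Cm\rceil)$, Lemma \ref{A2} allows us to record any bounded number of members of $\cH_1(L)$. This settles the case $R_2=0$, so assume (S).

Let $B$ be as in Lemma \ref{L1}, and suppose that $|G-P|\le A$ on $2B$ for a polynomial $P$ of degree less than $J$. After $B$ is rescaled to $[0,1]$, that lemma places $G-P$ in $\mathcal Z(N)$, where
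\begin{equation}\label{cost}
N=\big\lceil C\{1+m\lambda(2B)+(A/\epsilon)^{1/p'}\}\big\rceil.
\end{equation}
Call $N$ the cost. At most $e^{Cm}$ sequences of positive integers have sum $O(m)$. So, by Lemma \ref{A2}, any list of such functions with total cost $O(m)$ can be recorded, together with its costs. By \eqref{sparse}, the total cost is $O(m)$ if there are $O(m)$ intervals, their doubles have bounded overlap, and the numbers $A$ are terms of a sparse sequence.

\medskip
\emph{Step 1: reduction to $O(m)$ scales at the ends.}
Fix an integer $k_0$ with $2^{-k_0}\le1/(10d^2)$. There are $O(m)$ \emph{cut points} that divide $[0,2^{-k_0}]$ into intervals on which $G$ oscillates by at most $C\epsilon$. For $p\le1$, take the endpoints of the $m$ intervals $\varphi([(i-1)/m,i/m])$. For $p>1$, use Lemma \ref{L2} ii) and \eqref{sparse}. Only $O(m)$ of the $B_k$ have $w_k>\epsilon$, and the others can be grouped into $O(m)$ runs with $\sum w_k\le2\epsilon$. In this case the cut points are the ends of those runs, and the oscillation bound is asserted only on the runs. This is all that is used below. The same construction applies at the end $R$.

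\emph{Mark} an index $k\ge1$ if any of the following holds: $k\le k_0$; $w_k>\epsilon$; $B_k$ contains one of the $R_u$; or $B_k\cup(R-B_k)$ contains a cut point. There are $O(m)$ marked indices. Fix $\Lambda=2^{k_1}\ge20d^2$. Consider the indices that are smaller than the largest marked index and at distance more than $k_1$ from every marked index. A maximal run of them gives an interval $\bigcup B_k$, which we call a \emph{gap}.

The gaps separate $[0,\infty)$ into intervals $[b,b']$, called \emph{clusters}, with $b'\ge\Lambda^2b$. The lowest cluster has $b=0$, and the highest has $b'=\infty$. Every gap $[b_-',b]$ has two properties:
\begin{equation}\label{gap}
\osc([b_-'/\Lambda,\Lambda b])\le C\epsilon,\qquad b=2^{-k}\text{ with }w_k\le\epsilon.
\end{equation}
They also hold after reflection.

Let $\Theta$ be the increasing homeomorphism of $[0,\infty)$ with the following description. It is the identity on the highest cluster. It maps each gap affinely onto a single interval $B_j$. On each cluster it is a dilation $y\mapsto\kappa y$ by a power of two. Define
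\[
\wt G(z)=G(\Theta^{-1}(z)),\qquad\wt G(R-z)=G(R-\Theta^{-1}(z)),\qquad0\le z\le R/2.
\]
Put $\wt R_u=\Theta(R_u)$ for $u\ne2$, and $\wt R_2=1-\sum_{u\ge3}\wt R_u$. Thus $\wt R_1=R_1$. Also $|\wt R_2-R_2|\le db$, where $b$ is the lower end of the highest cluster. Define
\[
\Theta_u(y)=\Theta(y)\ \text{ on }[0,R_u/3],\qquad\Theta_u(y)=\wt R_u-\Theta(R_u-y)\ \text{ on }[2R_u/3,R_u],
\]
with linear interpolation in between. Since $R_u/3$ and $R_u$ lie in the same cluster, $\Theta_u$ is an increasing homeomorphism onto $[0,\wt R_u]$.

For a cluster $[b,b']$ with factor $\kappa$, we have $|\Theta(y)/\kappa-y|\le b$ for all $y\le b'$. Consequently
\begin{equation}\label{dil}
|\Theta_u(y)/\kappa-y|\le(d+1)b\qquad\text{for }0\le y\le\min(R_u,b'/3).
\end{equation}
Indeed, if $R_u>b'$, then $\Theta_u(y)=\Theta(y)$. If $R_u\le b'$, then $|\wt R_u/\kappa-R_u|\le db$. The bound then holds on the two outer thirds of $[0,R_u]$, and by linearity on the middle third.

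We claim that, with $\wt q_u=\Theta_u\circ q_u$,
\begin{equation}\label{comp}
\Big|q(x)-\wt G\Big(\sum_u\wt q_u(x_u)\Big)\Big|\le C\epsilon.
\end{equation}
Put $z=\sum_uq_u(x_u)$ and $\wt z=\sum_u\wt q_u(x_u)$. The construction commutes with reflection, so assume $z\le R/2$. There are two cases.

Suppose first that $\Lambda b/2\le z\le b'/3$ for some cluster. By \eqref{dil}, $z^*=\wt z/\kappa$ satisfies $|z^*-z|\le d(d+1)b\le z/2$. Hence $z$ and $z^*$ lie in $[b,b']\cap[b,R-b]$, and $\wt G(\wt z)=G(z^*)$. If $b=0$, then $z^*=z$. Otherwise \eqref{gap} gives $|G(z)-G(z^*)|\le d(d+1)\epsilon$.

In the remaining case $b_-'/3<z<\Lambda b/2$ for some gap $[b_-',b]$. Applied to the cluster above the gap, \eqref{dil} gives $\wt z\le\Theta(\Lambda b)$. Some $q_u(x_u)$ is at least $b_-'/(3d)$. Applied to the cluster below the gap, \eqref{dil} therefore gives $\wt z\ge\Theta_u(b_-'/(3d))\ge\Theta(b_-'/\Lambda)$. So $z$ and $\Theta^{-1}(\wt z)$ both lie in $[b_-'/\Lambda,\Lambda b]$, and \eqref{gap} completes the proof of \eqref{comp}.

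We can now record $\wt G$ on $[0,\frac12]$. This interval consists of $B_1,\dots,B_{k_2}$ and a remaining interval $[0,2^{-k_2-1}]$, where $k_2=O(m)$ is chosen so that $B_{k_2}$ is the image of the last marked interval. On the remaining interval, and on the image of each gap, $\wt G$ oscillates by at most $C\epsilon$. These parts have bounded cost. On every other $B_j$, $\wt G$ is a rescaled copy of $G$ on some $B_k$. We apply \eqref{cost} there with $A=w_k$, taking for $P$ the value at the left endpoint. By Lemma \ref{L2} ii), the total cost is $O(m)$.

We also list the values at the endpoints, rounded to multiples of $\epsilon$. The first has $C/\epsilon$ possibilities. Across an interval of cost $N$, the next has at most $CN^{p'}\le e^{CN}$ possibilities. The end $R$ is treated in the same way. The part of $[\frac12,R-\frac12]$ within distance $4$ of either end consists of boundedly many intervals of length at most one. Each has cost $O(m)$ with $P=0$ and $A=L$. Thus $\wt G$ is recorded within distance $4$ of both ends.

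Finally, \eqref{holder} and $k_2=O(m)$ provide a number $\iota=2^{-Cm}$ such that
\begin{equation}\label{modulus}
|\wt G(z)-\wt G(z')|\le C\epsilon\qquad\text{whenever }|z-z'|\le\iota.
\end{equation}
Any bounded number of bounded real parameters can be added to the code with precision $\iota$.

\medskip
\emph{Step 2: the component with the largest range.}
We record the function
\[
F(t,s)=\wt G(\wt q_1(t)+s),\qquad(t,s)\in[0,1]^2.
\]
By \eqref{comp}, each $F(\cdot,s)$ is within $C\epsilon$ of a member of $\cH_1(L)$. Let $\Pi$ denote polynomial interpolation in $s$ at $J$ fixed nodes. Then $\Pi F$ is determined by $J$ of these sections and can be recorded. The remainder is $\gamma\circ\wt q_1$, where
\[
\gamma(y)=(1-\Pi)\,\wt G(y+\cdot)\in C[0,1],\qquad0\le y\le R-1.
\]

We first determine $\gamma$ up to a change of parameter. Let $1\le j\le R-3$. On $[j,j+1]$, the curve $\gamma$ is a bounded linear function of the restriction of $G$ to $W_j=[j,j+2]$. It does not change when a polynomial of degree less than $J$ is subtracted from $G$. Call $[j,j+1]$ \emph{idle} if $E_J(2W_j)\le\epsilon$. On an idle interval $\|\gamma\|\le C\epsilon$. Merge consecutive idle intervals.

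By Lemma \ref{L2} i), only $O(m)$ intervals are not idle. We add to the code the pattern of idle and non-idle intervals, but not the lengths of the idle ones. For each non-idle interval we record $G-P$ on $W_j$, where $P$ is the best approximation on $2W_j$. By \eqref{cost} and Lemma \ref{L2} i), the total cost is $O(m)$. The rest of $[0,R-1]$ consists of at most two end intervals of length at most $3$. We record their lengths with precision $\iota$. On them $\gamma$ is determined within $C\epsilon$ by Step 1 and \eqref{modulus}.

Choose one representative curve $\gamma^0$ for each value of the code so far. Matching corresponding intervals affinely gives a homeomorphism $\chi$ between the parameter intervals, with $\|\gamma-\gamma^0\circ\chi\|\le C\epsilon$. Every coordinate of $\gamma^0\circ(\chi\circ\wt q_1)$ is then within $C\epsilon$ of a member of $\cH_1(CL)$. By Lemma \ref{A3}, this path can be recorded. Hence $F$ can be recorded.

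\medskip
\emph{Step 3: the other components.}
Add $\wt R_2,\dots,\wt R_d$ to the code with precision $\iota$. For each value of the code choose a representative, with function $F^0$ and ranges $R_2^0,\dots,R_d^0$. These ranges sum to one. The function $\psi_u=(R_u^0/\wt R_u)\wt q_u$ maps $[0,1]$ onto $[0,R_u^0]$. By \eqref{comp} and \eqref{modulus},
\begin{equation}\label{last}
\Big|q(x)-F^0\Big(x_1,\sum_{u\ge2}\psi_u(x_u)\Big)\Big|\le C\epsilon.
\end{equation}
For $0\le y\le R_u^0$, let $\gamma_u(y)$ be the function $(t,s)\mapsto F^0(t,y+s)$ on $[0,1]\times[0,1-R_u^0]$. Each such $s$ is attained by the sum of the other $\psi_v$. So, by \eqref{last}, every coordinate of $\gamma_u\circ\psi_u$ is within $C\epsilon$ of a member of $\cH_1(L)$. By Lemma \ref{A3} we can record these $d-1$ paths.

For two functions with the same final code, exchange their $\psi_u$ in \eqref{last} one at a time. Each exchange changes the value by at most $C\epsilon$. The two functions therefore differ by at most $C\epsilon$. \qed

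\subsection*{Proof of Theorem \ref{T2}}

There are finitely many trees, so fix one, together with the types of its vertices. Let $\epsilon=m^{-p}$ and $0<\delta<1$, and let $\mathcal T\subset[0,1]$ be the grid of mesh $1/(rm)$. Every restriction $g$ of $q$ to a segment, parametrized by $[0,1]$, belongs to $\cH_1(CL)$. Piecewise Lagrange interpolation gives
\begin{equation}\label{lag}
g(t)=\sum_{t'\in\mathcal T}l_{t'}(t)g(t')+O(\epsilon).
\end{equation}
The vector $(l_{t'}(t))_{t'}$ is bounded in $\ell_1$, and is $Cm$-Lipschitz in $t$ in that norm.

For a vertex $v$, write $q(x,y)$ with $x$ the coordinates below $v$ and $y$ the others. At a leaf let $\pi_v(t)=t$. At an inner vertex let $\pi_v$ parametrize the segment from a minimizer of $g_v$ to a maximizer. Then $g_v\circ\pi_v$ takes every value of $g_v$. Hence for each $x$ there is a $t$ such that $q(x,y)=q(\pi_v(t),y)$ for all $y$.

We claim that each inner vertex has an array $W_v$, with $\sum_t|W_v(t_1,t_2,t)|\le C$, such that
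\begin{equation}\label{table}
q(\pi_{v_1}(t_1),\pi_{v_2}(t_2),y)=\sum_{t\in\mathcal T}W_v(t_1,t_2,t)\,q(\pi_v(t),y)+O(\epsilon)
\end{equation}
for all $t_1,t_2\in\mathcal T$ and all $y$. Moreover, $W_v$ can be taken from a fixed list of $\exp(Cm^{1+\delta}\log(2m))$ arrays.

Granting this, we show by induction from the leaves that
\[
q(x,y)=\sum_{t\in\mathcal T}\omega_v(x,t)\,q(\pi_v(t),y)+O(\epsilon),\qquad\sum_t|\omega_v(x,t)|\le C,
\]
with weights determined by the arrays. At a leaf this is \eqref{lag}. At an inner vertex, use the expansion for $v_1$, then the one for $v_2$, and then \eqref{table}. At the root $y$ is absent, and it remains to round the $O(m)$ numbers $q(\pi_v(t))$ to multiples of $\epsilon$. As $\delta$ is arbitrary, the theorem follows.

To prove the claim, put $\varphi_i=g_{v_i}\circ\pi_{v_i}$ and consider an additive vertex. The left side of \eqref{table} equals $\Gamma_y(\varphi_1(t_1)+\varphi_2(t_2))$ for a continuous function $\Gamma_y$. Suppose that neither $\varphi_i$ is constant. After the normalization of Section \ref{sec:meth}, every $\Gamma_y$ satisfies (S), with $CL$ in place of $L$ and with the same $\varphi$, $R$ and $\lambda$.

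Partition $(0,R)$ into the intervals $B_k$ and $R-B_k$, and consecutive unit intervals in $[\frac12,R-\frac12]$, the last possibly shorter. Only $O(m)$ of these intervals contain a sum $\varphi_1(t_1)+\varphi_2(t_2)$ with $t_1,t_2\in\mathcal T$. In the middle part, this is because the sums with a given $t_1$ lie in an interval of length one. Near $0$, it is because a sum of two non-negative numbers is within a factor two of the larger one. The end $R$ is symmetric.

Cut each of these $O(m)$ intervals $B$ into $\lceil m\lambda(2B)+m^\delta\rceil$ equal pieces. Regard $0$ and $R$ as pieces of length zero. If one $\varphi_i$ is constant, use instead the $O(m)$ sums themselves as pieces. In all cases there are $O(m^{1+\delta})$ pieces. Apply Lemma \ref{L1} with $p'=p/\delta$ and $J>p'$. It shows that, on each piece, every $\Gamma_y$ is within $C\epsilon$ of its interpolant at $J$ equally spaced nodes. For each node $z$ there is a $t_z$, independent of $y$, with $\Gamma_y(z)=q(\pi_v(t_z),y)$. Expanding this by \eqref{lag} gives \eqref{table}.

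The error remains $O(\epsilon)$ if we round each $t_z$ to precision $\epsilon/m$, and the relative position of each sum in its piece to precision $\epsilon$. The rounded $t_z$ have $\exp(Cm^{1+\delta}\log(2m))$ possibilities. The pieces and rounded positions of all the sums are determined by the signs of a fixed family of linear forms, whose size is polynomial in $m$. The variables of these forms are the $O(m^{1+\delta})$ numbers $\varphi_i(t)$ and endpoints of pieces. An arrangement of $M$ hyperplanes in $\mathbb R^V$ has at most $\sum_{i\le V}2^i\binom Mi\le(2M+1)^V$ sign patterns. This proves the claim for an additive vertex.

At a multiplicative vertex, first list the signs of the $\varphi_i(t)$, $t\in\mathcal T$. All zero products are handled by one node. For each of the four pairs of nonzero signs, restrict $\pm\varphi_i$ to a crossing of the interval between its least and greatest positive grid values, or to a point if these coincide. Rescale the crossings to $[0,1]$ and take logarithms. The additive argument now applies, since it used only that each summand takes $O(m)$ prescribed values in its range. \qed

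\subsection*{Proof of Theorem \ref{T3}}

By Theorems \ref{T1} and \ref{T2}, it suffices to prove that
\begin{equation}\label{oracle}
\mathbb E\|\widehat q_n-q\|_2^2\le C(\epsilon_n^2+K/n).
\end{equation}
This is trivial if $\tau=0$. Choose $f_0\in\cF$ with $\|f_0-q\|\le\epsilon_n$. By (B3), for $|t|\le2L$,
\[
ct^2\le\mathbb E\{\rho_\alpha(Y-q(X)-t)-\rho_\alpha(Y-q(X))\mid X\}\le Ct^2.
\]
Hence $\mathbb ED_b(f,f_0)\ge c\|f-q\|_2^2-C\epsilon_n^2$.

The $i$th summand of $\tau D_b(f,f_0)$ is bounded in absolute value by $2|f-f_0|(X_i)$. For $l\ge l_0$, let $\sigma_l$ be the law of $(Z_1,Z_{1+l})$ minus the product of its marginals. By (B2), the image of $|\sigma_l|$ on the two covariates has a density $g_l\le C_0+1$ with respect to $P_X\otimes P_X$, and $\int g_l\le2\beta_l$. By (B1),
\[
\int\Big(\sum_{l\ge l_0}g_l\Big)^2\le2\sum_{l_0\le l'\le l}\int g_{l'}g_l\le4(C_0+1)\sum_ll\beta_l\le C.
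\]
By the Cauchy--Schwarz inequality, the absolute covariances at lags $l\ge l_0$ sum to at most $C\|f-f_0\|_2^2$. The same bound holds at each smaller lag. Thus $\operatorname{Var}D_b(f,f_0)\le C_1\|f-f_0\|_2^2/\tau$.

Call block $b$ bad for $f$ if $D_b(f,f_0)$ differs from its mean by more than $(8C_1/\tau)^{1/2}\|f-f_0\|_2$. This has probability at most $1/8$. Berbee's (1979) coupling lemma provides independent copies of the $K$ blocks, each differing from its original with probability at most $\beta_\tau$. By Markov's inequality for probabilities, at least $K/4$ copies differ with probability at most $4\beta_\tau\le4C_0/\tau$. By Hoeffding's inequality, the probability that some $f$ has at least $K/4$ bad copies is at most $|\cF|e^{-K/32}\le1/n$.

Outside these two events, every $f$ has fewer than $K/2$ bad blocks. Write $D(f,f')$ for the median in \eqref{est}. Then
\[
D(f,f_0)\ge c\|f-q\|_2^2-C(\epsilon_n^2+1/\tau)\qquad\text{for all }f\in\cF.
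\]
Since $D(f_0,f)=-D(f,f_0)$, the definition of $\widehat q_n$ gives
\[
D(\widehat q_n,f_0)\le\max_fD(f_0,f)\le C(\epsilon_n^2+1/\tau).
\]
Hence $\|\widehat q_n-q\|_2^2\le C(\epsilon_n^2+1/\tau)$. On the exceptional events the loss is at most $4L^2$. This proves \eqref{oracle}. \qed

\subsection*{Proof of Theorem \ref{T4}}

Let $\phi\ne0$ be a smooth function supported in $[0,1]^k$. For a small constant $c$, the functions
\[
f_\omega(x)=cm^{-p}\sum_{j\in\{0,\dots,m-1\}^k}\omega_j\,\phi(mx_1-j_1,\dots,mx_k-j_k),\qquad\omega_j\in\{0,1\},
\]
belong to $\cH_d(L)$. Changing one $\omega_j$ changes $f_\omega$ by a squared $L_2$ distance of order $m^{-2p-k}$. The Kullback--Leibler divergence between the two samples is then of order $nm^{-2p-k}$. With $m$ of order $n^{1/(2p+k)}$, Assouad's lemma (Tsybakov, 2009, Section 2.7) gives the lower bound $cn^{-2p/(2p+k)}$ for any class that contains all the $f_\omega$. The case $k=1$ proves i).

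For the other parts we number the cells by staircase functions, as Kolmogorov (1957) did. Let $\chi$ be smooth and supported in $[-\frac1{16},\frac1{16}]$, with $\chi(0)=1$. Take $k=d$ and $\phi(\xi)=\chi(\sum_u(\xi_u-\frac12)^2)$. Put $l(j)=\sum_um^{u-1}j_u$, and let $\{y\}$ be the fractional part of $y$. Then $f_\omega$ has the form \eqref{model} with
\[
q_u(t)=dm^{u-1}\lfloor mt\rfloor+(\{mt\}-\tfrac12)^2,\qquad G(z)=cm^{-p}\sum_j\omega_j\chi(z-d\,l(j)).
\]
This proves ii).

Next let $A$ be continuous and equal to $i$ on $[i+\frac14,i+\frac34]$ for each integer $i$. Let $\Omega$ be continuous with $\Omega(l(j))=cm^{-p}\omega_j$. The same $f_\omega$ equals
\[
\Omega\Big(\sum_um^{u-1}A(mx_u)\Big)\,\chi\Big(\sum_u(\{mx_u\}-\tfrac12)^2\Big),
\]
which is a product of two nomographic functions.

For sums, take $k=2$. Let $\psi\ne0$ be smooth and supported in $[\frac14,\frac34]$, with $0\le\psi\le\frac14$. Put $\Omega(z)=cm^{-p}\sum_j\omega_j\psi(z-mj_1-j_2)$. Then
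\[
\Omega\big(mA(mx_1)+\psi(\{mx_1\})+mx_2\big)-\Omega\big(mA(mx_1)+mx_2\big)
\]
equals $f_\omega$ for $\phi(\xi)=\psi(\xi_2+\psi(\xi_1))-\psi(\xi_2)$. This proves iii).

For iv), fix a point $x^0$ and let $h=n^{-1/(2p+d)}$. The functions $0$ and $ch^p\chi(\sum_u(x_u-x_u^0)^2/h^2)$ both belong to $\cQ$. They differ by $ch^p$ at $x^0$, and the Kullback--Leibler divergence between their samples is bounded. Le Cam's two-point bound gives the result. \qed

\end{document}
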